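# Fourth-Order Bias and the Critical Dimension of Cross Matching on Learned Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross Matching estimates a treatment effect by matching on $d$ learned propensity and prognostic scores. Without regression adjustment it has been justified only for $d\le3$, because matching with $M$ neighbors generally leaves a bias of order $(M/n)^{2/d}$. Is this bias present when the library contains accurate scores? We show that it cancels whenever the score density tapers smoothly to zero. For $d\ge5$, the bias is then at most of order $\{\epsilon_e+(M/n)^{2/d}\}\{\epsilon_m+(M/n)^{2/d}\}$, where $\epsilon_e$ and $\epsilon_m$ are the errors of the best candidates, and this order is attained. Raw matching is semiparametrically efficient for $d\le7$ under the usual $n^{-1/4}$ learning rates, and it can first fail at $d=8$. Mahalanobis distance destroys the cancellation and restores the threshold $d=4$. For densities that vanish at an edge to order $\kappa$, raw matching is valid for $d<\min(4+\kappa,8)$.

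## 1 Introduction

### 1.1 Background

Double-score matching compares treated and control units with similar propensity and prognostic scores (Antonelli et al., 2018; Yang and Zhang, 2023). The Cross Matching procedure of Zhao and Jin (2026) learns several candidates for each score on one fold and matches on all of them in the other. Each additional candidate protects against misspecification, and each adds a dimension to the matching problem.

Zhao and Jin prove that raw matching is efficient with two or three candidates, and they use regression adjustment with four or more. Their Proposition 3.3 gives a four-dimensional example in which raw matching fails. In that example, however, the outcome regression is a nonlinear function of a candidate, so no prognostic candidate is accurate. An accurate library has more structure. The density ratio depends on one matching coordinate, and the outcome regression is linear in another. This paper works out the consequences.

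### 1.2 Related Work

The threshold of four comes from the theory of matching on general covariates. Abadie and Imbens (2006) derive a bias of order $n^{-2/d}$ when the treated support is interior to the control support. Viel et al. (2025) extend that expansion to growing $M$, bound the bias by $(M/n)^{2/d}$ in the presence of a boundary, and prove efficiency for $d\le3$. Viel (2026) recovers the usual rates for unbounded supports and vanishing densities. Jin (2026) finds the same threshold for optimal pair matching. These works give no bias bound of smaller order than $(M/n)^{2/d}$ for raw matching. Faster rates are obtained by fitting regressions (Abadie and Imbens, 2011; Lin et al., 2023; Holzmann and Meister, 2024).

Several of our ingredients have precedents. The leading cancellation can be seen formally by integrating the second-order constant of Viel et al. (2025, Theorem 2) by parts, although we have not found this observed. The gradient formula for the mean neighbor displacement belongs to the theory of the distance to a measure (Chazal et al., 2011). Jin (2026) also differentiates a quadratic matching cost, integrates by parts, and applies the Efron–Stein inequality. Noh et al. (2017) learn local metrics to cancel the pointwise bias of kernel regression, whereas our cancellation occurs only after averaging and needs no learned metric. Products of smoothing biases arise for twicing kernels (Newey et al., 2004), and higher-order neighbor expansions for tapering densities arise in entropy estimation (Berrett et al., 2019).

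We address two questions that this literature leaves open.

1. **How many learned scores can be matched on without adjustment?** The general theory does not use the special form of an accurate library.
2. **What determines the answer?** It could depend on the distance and on the shape of the score distribution, as well as on $d$.

### 1.3 Our Contributions

We study the raw estimator of Zhao and Jin (2026) without modifying it.

1. **A product bound and efficiency up to dimension seven.** For smoothly tapering score densities, the matching error enters the bias only through its square and its products with the learning errors.
2. **Exact bias and the role of the distance.** We compute the fourth-order constant. A Gaussian design shows that the product bound and the threshold of eight are sharp. Under Mahalanobis distance, the second-order term is proportional to the covariance of the two scores.
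3. **The role of edges.** For densities that vanish at an edge to order $\kappa\ge0$, we compute the boundary bias. It produces the threshold $4+\kappa$, which connects our results to the known threshold of four.

Section 2 gives the setting, Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2 Cross Matching

### 2.1 Problem Setup and Notation

We observe $n$ independent copies of $O=(X,T,Y)$, where $T\in\{0,1\}$ and $Y=Y(T)$. Put $\pi_a=\mathbb P(T=a)$, and let $P_a$ and $\mathbb E_a$ refer to the law given $T=a$. Define
$$e(x)=\mathbb P(T=1\mid X=x),\qquad r=\frac{\pi_0e}{\pi_1(1-e)},\qquad m_0(x)=\mathbb E[Y(0)\mid X=x].$$
Thus $r$ is the treated-to-control density ratio. The target is $\tau=\mathbb E_1Y-\theta_0$, where $\theta_0=\mathbb E_1Y(0)$. We write $\varepsilon=Y-m_0(X)$.

The $L^a(P_0)$ norm is $\|\cdot\|_a$, and the $L^2(P_0)$ inner product is $\langle\cdot,\cdot\rangle$. Euclidean and operator norms are written $|\cdot|$. The unit ball in $\mathbb R^d$ has volume $v$, and $\Delta$ is the Laplacian.

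### 2.2 Cross Matching Estimator

Split the sample into two equal folds. On the training fold, fit $d\ge2$ candidate scores, with at least one of each type. The vector $S=\widehat s(X)\in\mathbb R^d$ lists the propensity logits and the prognostic predictions, each centered and scaled using the training fold.

Suppose the evaluation fold contains $n_1$ treated units and $N$ controls, with empirical averages $P_{1,n}$ and $P_{0,n}$. Let $\mathcal J(s)$ index the $M=M_n$ controls nearest to $s$ in Euclidean distance. The fold estimator is
$$\widehat\theta_0=\frac1{n_1M}\sum_{i:T_i=1}\ \sum_{j\in\mathcal J(S_i)}Y_j .$$
The estimator $\widehat\tau$ averages $P_{1,n}Y-\widehat\theta_0$ over the two choices of evaluation fold. We assume $M=o(n)$ and suppress the fold index. Put
$$t=M/N,\qquad B_n=\mathbb E[\widehat\theta_0\mid\mathcal F]-\theta_0,$$
where $\mathcal F$ is generated by the training fold and the treatment indicators. Distributions of learned quantities are conditional on the training fold.

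Each propensity candidate $\widehat e$ defines a ratio $\pi_0\widehat e/\{\pi_1(1-\widehat e)\}$. Let $\bar r$ be the ratio closest to $r$, let $\bar m$ be the prognostic candidate closest to $m_0$, and set
$$\epsilon_e=\|\bar r-r\|_2,\qquad\epsilon_m=\|\bar m-m_0\|_2 .$$
The analyst need not know which candidates these are. Labelling them as coordinates one and two gives
$$\log\bar r=\beta_0+\beta^\top S,\qquad \bar m=\xi_0+\xi^\top S,\tag{2.1}$$
where $\beta=(b,0,\dots,0)^\top$ and $\xi=(0,c,0,\dots,0)^\top$ for scale factors $b,c>0$. In particular,
$$\beta^\top\xi=0.\tag{2.2}$$

### 2.3 Assumptions

Let $f$ be the density of $S$ among controls, and put $\mu(s)=\mathbb E_0[m_0(X)\mid S=s]$. Conditions on learned quantities must hold in both folds with probability tending to one, for a fixed constant $C_0\ge1$.

**Assumption 2.1** (Identification and moments). Treatment is unconfounded given $X$, $0<\pi_1<1$, and $e(X)<1$ almost surely. The quantities $\mathbb E_1Y^2$, $\|r\|_3$ and $\|m_0\|_8$ are finite, and $\operatorname{Var}\{Y(0)\mid X\}\le C_0$. Moreover, $|\beta|+|\xi|\le C_0$ and $|\mu(s)|\le C_0(1+|s|)$.

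The next two assumptions are alternatives.

**Assumption 2.2** (Smooth tails with exponent $\alpha$). Here $0<\alpha<1/2$ and $\alpha\le2/d$. The density $f$ belongs to the Sobolev space $W^{2,1}(\mathbb R^d)$ and, with $q=(d+9)/(1-2\alpha)$,
$$\Big\|\,|S|+\bar r+|\nabla f|/f+(|\nabla^2f|/f)^{1/2}\Big\|_q\le C_0 .$$

**Assumption 2.3** (Edge of order $\kappa>0$). Here $d\ge3$. The support $\mathcal S$ of $f$ is convex, lies in $B(0,C_0)$, and contains a ball of radius $1/C_0$. In its interior, $\bar r\le C_0$ and $f$ is $C^2$. With $\delta(s)=\operatorname{dist}(s,\partial\mathcal S)$,
$$C_0^{-1}\delta^\kappa\le f\le C_0\delta^\kappa,\qquad|\nabla f|\le C_0\delta^{\kappa-1},\qquad|\nabla^2f|\le C_0\delta^{\kappa-2}.$$

No smoothness is imposed on the errors $r-\bar r$ and $m_0-\bar m$.

Zhao and Jin (2026) instead take $f$ bounded away from zero on a compact support. Dimension reduction tends to produce tapering, however. If control covariates are uniform on a ball in $\mathbb R^{d_X}$ with $d_X>d$, then $d$ linearly independent linear scores have an edge of order $\kappa=(d_X-d)/2$. Nondegenerate Gaussian scores satisfy Assumption 2.2 for every admissible $\alpha$. Appendix A.4 gives sufficient conditions for nonlinear score maps.

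## 3 Theoretical Results

### 3.1 Main Results

**Theorem 3.1** (Product bound and efficiency). *Suppose Assumptions 2.1 and 2.2 hold.*

(a) ***Bias.*** *For a constant $C=C(d,\alpha,C_0)$, with probability tending to one,*
$$|B_n|\le C(\epsilon_e+t^\alpha)(\epsilon_m+t^\alpha).\tag{3.1}$$

(b) ***Efficiency.*** *If $M\to\infty$ and the right side of (3.1) is $o_p(n^{-1/2})$ in both folds, then*
$$\sqrt n(\widehat\tau-\tau)=\frac1{\sqrt n}\sum_{i=1}^n\phi(O_i)+o_p(1),\qquad\phi(O)=\frac T{\pi_1}(\varepsilon-\tau)-\frac{1-T}{\pi_0}r(X)\varepsilon .\tag{3.2}$$

The function $\phi$ is the efficient influence function (Hahn, 1998). For $d\ge5$ the value $\alpha=2/d$ is admissible, so the pure matching term in (3.1) is $t^{4/d}$. For $d\le4$, every $\alpha<1/2$ is admissible. One choice covers all dimensions up to seven.

**Corollary 3.2** (Up to seven scores). *Let $d\le7$, and suppose Assumptions 2.1 and 2.2 hold with $\alpha=2/7$. If*
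$$\epsilon_e+\epsilon_m=o_p(n^{-1/4}),\qquad M\to\infty,\qquad M=o(n^{1/8}),$$
*then raw Cross Matching is asymptotically normal and semiparametrically efficient.*

The mechanism is as follows. Near a point $s$, matches drift toward higher control density, by an amount proportional to $t^{2/d}f^{-2/d}\nabla\log f$. For exact scores and $d\ge3$, averaging over treated units gives a multiple of
$$\int r\,\nabla f^{1-2/d}=-\beta\int rf^{1-2/d}.$$
The leading imbalance therefore points along the propensity axis. By (2.2), it has no effect on the prognostic score, however dependent the two scores are.

### 3.2 Dimension and Practical Implications

Our exact expansions concern a *fixed exact library*, meaning a nonrandom score map with $\epsilon_e=\epsilon_m=0$. For $a>0$, define
$$\gamma_n(a)=\frac{\Gamma(M+1+a)\,\Gamma(N+1)}{(1+a)\,\Gamma(M+1)\,\Gamma(N+1+a)}\asymp t^a .$$

We also consider Mahalanobis distance. It amounts to replacing $S$ by $H^{-1/2}S$, where $H$ is the population covariance of $S$. This preserves (2.1) and Assumption 2.2, but the slopes become $H^{1/2}\beta$ and $H^{1/2}\xi$. For an exact library, the new slopes satisfy
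$$\beta^\top\xi=\operatorname{Cov}\{\operatorname{logit}e(X),m_0(X)\}.\tag{3.3}$$
In the next theorem, $f$, $\beta$ and $\xi$ refer to the coordinates in which the distance is Euclidean.

**Theorem 3.3** (Exact bias). *Consider a fixed exact library under Assumptions 2.1 and 2.2, without imposing (2.2).*

(a) ***Second order.*** *If $d\ge3$ and $\alpha>1/d$, then*
$$B_n=-\beta^\top\xi\,\frac{\gamma_n(2/d)}{d-2}\,\mathbb E_1\big[(vf)^{-2/d}\big]+o(t^{2/d}).$$
*In particular, suppose $d\ge4$, $M\to\infty$, and the covariance in (3.3) is nonzero. Then Mahalanobis matching has $\sqrt n|\widehat\tau-\tau|\to_p\infty$.*

(b) ***Fourth order.*** *If $d\ge5$, $\alpha=2/d$ and $\beta^\top\xi=0$, then*
$$B_n=-\frac{\gamma_n(4/d)}{2d(d+2)}\,\mathbb E_1\!\left[(vf)^{-4/d}\,\frac{\Delta f}{f}\,\frac{\xi^\top\nabla f}{f}\right]+o(t^{4/d}).$$

Scaling the scores separately, rather than whitening them jointly, thus doubles the bias exponent when the scores are correlated. We now return to Euclidean distance and show that no further improvement holds in general.

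**Proposition 3.4** (A Gaussian example). *Let $d\ge5$ and $X=(S,Z)$. Among controls, let $S\sim N(0,\Sigma)$ and $Z\sim N(0,1)$ be independent, and put $\Omega=\Sigma^{-1}$. Take*
$$\bar r=e^{bS_1-b^2\Sigma_{11}/2},\qquad\bar m=cS_2,\qquad r\propto\bar r\,e^{a_n(S_2+Z)},\qquad m_0=\bar m+a_n'(S_1+Z),$$
*where $S_1,S_2$ are the first two coordinates and $a_n,a_n'\ge0$ tend to zero. Let $Y(1)=Y(0)$, with standard normal noise.*

(a) *If $a_n=a_n'=0$, then*
$$B_n=\frac{d\,bc\,\Omega_{12}}{(d+2)(d-4)^2}\,\gamma_n(4/d)\,\mathbb E_1\big[(vf)^{-4/d}\big]+o(t^{4/d}).$$
*If also $d\ge8$, $\Omega_{12}\ne0$ and $M\to\infty$, then $\sqrt n|\widehat\tau-\tau|\to_p\infty$.*

(b) *If $\Omega_{12}<0$, then $|B_n|\asymp(\epsilon_e+t^{2/d})(\epsilon_m+t^{2/d})$.*

All four terms of the product bound are therefore needed. In particular, a prognostic error that does not vanish allows a bias of order $t^{2/d}$, as in the example of Zhao and Jin (2026). An edge of the support is a separate source of bias.

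**Theorem 3.5** (Edges).

(a) ***Upper bound.*** *Suppose Assumptions 2.1 and 2.3 hold. For $j=1,2,3$, choose $\alpha_j\in(0,2/d]$ with $2\alpha_j<(\kappa+j)/(\kappa+d)$. With probability tending to one,*
$$|B_n|\le C\big(\epsilon_e\epsilon_m+t^{\alpha_1}\epsilon_m+t^{2\alpha_2}+t^{\alpha_3}\epsilon_e\big).$$
*If $M\to\infty$ and this bound is $o_p(n^{-1/2})$, then (3.2) holds. This is the case when $d<\min(4+\kappa,8)$, $\epsilon_e+\epsilon_m=O_p(n^{-1/2})$, and $M\to\infty$ no faster than a sufficiently small power of $n$.*

(b) ***Boundary bias.*** *Consider a fixed exact library whose support $\mathcal S$ is a convex body with smooth boundary. Suppose $f$ is smooth and positive in the interior. Suppose also that $f=\chi\delta^\kappa$ near $\partial\mathcal S$, where $\chi$ is smooth and positive up to the boundary. Let $d\ge3$, $\kappa\ge0$ and $\lambda:=(\kappa+2)/(\kappa+d)<4/d$. Then*
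$$B_n=c_{d,\kappa}\,\gamma_n(\lambda)\int_{\partial\mathcal S}r\,\chi^{1-\lambda}\,\xi^\top\nu\;d\sigma+o(t^\lambda),$$
*where $\nu$ is the outward normal, $\sigma$ is surface measure, and $c_{d,\kappa}>0$.*

For example, take $f\propto e^{s_2}(1-\sum_js_j^2/l_j^2)^\kappa$ on an ellipsoid with semiaxes $l_j$. Reflection in $s_2$ shows that the boundary integral is positive. Hence $\sqrt nB_n\to\infty$ whenever $4+\kappa\le d\le7$ and $M\to\infty$. The case $\kappa=0$ confirms that, under the assumptions of Zhao and Jin (2026), raw matching can fail at $d=4$ even with both scores exact. The leading bias in that case depends only on boundary values.

## 4 Discussion

With accurate candidates and smoothly tapering scores, raw Cross Matching supports seven candidates, and eight can be too many. The gain comes from keeping each score on its own coordinate axis. This gives a concrete reason to prefer standardized Euclidean distance to Mahalanobis distance in double-score matching.

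The results have limits. As in the original theory, the learned scores must have a regular $d$-dimensional density. This excludes piecewise constant learners and libraries in which two candidates converge to the same function. Our upper bounds allow learned maps and estimated scales, while our exact expansions use fixed maps. The failure results concern raw matching and not other estimators. Finally, we do not know whether the cancellation persists for matching without replacement.

## A Proofs and Additional Theoretical Results

We condition on $\mathcal F$. We work on the event that the assumptions hold, $\min(n_1,N)\ge n/C$, and $M+1\le N/2$. Its probability tends to one. Conditions stated in probability reduce to deterministic limits by passing to subsequences. Lemmas A.1–A.5 use (2.1) but not (2.2).

### A.1 Proof of Theorem 3.1 and Corollary 3.2

Define
$$p(s,\rho)=\int_{B(s,\rho)}f,\qquad Q_s(y)=\inf\{\rho:p(s,\rho)\ge y\},\qquad\mathcal C(u,y)=\{s:p(s,|s-u|)<y\}.$$
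Let $V\sim\operatorname{Beta}(M,N-M)$ and $\psi(y)=\mathbb P(V>y)$. Since $\mathbb EV=t$, the function $\psi/t$ is a density on $(0,1)$. Let $U$ have this density. The beta moment formula gives, for every $a>0$,
$$\mathbb EU^a=\gamma_n(a),\qquad\mathbb EU^a+\mathbb EV^a\le C_at^a .\tag{A.1}$$

A control at $u$ is matched to $s$ when fewer than $M$ of the other controls are closer. This has probability $\psi\{p(s,|s-u|)\}$. The expected average of $g$ over the matches of $s$ is therefore
$$\mathcal Kg(s)=t^{-1}\mathbb E_0\big[\psi\{p(s,|s-S|)\}g(X)\big].$$
The adjoint is $\mathcal K^*g(u)=t^{-1}\mathbb E_0[\psi\{p(S,|S-u|)\}g(X)]$.

The variable $p(s,|s-S|)$ is uniform under $P_0$. Hence the distance from $s$ to a randomly chosen match is distributed as $Q_s(U)$. Put
$$D(s)=\mathcal K[S](s)-s,\qquad\Phi(s)=\tfrac12\mathbb EQ_s(U)^2,\qquad R(s)=\{\mathbb EQ_s(U)^4\}^{1/4}.$$
An average over the $M$ smallest distances is at most the average over all $N$. Thus
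$$|D|\le(2\Phi)^{1/2}\le R\le|s|+\|S\|_4 .\tag{A.2}$$

**Lemma A.1** (Basic decomposition). *The operators $\mathcal K$ and $\mathcal K^*$ have norm at most $C_d$ on every $L^a(P_0)$, $1\le a\le\infty$. The same holds with $\psi^{1/3}$ in place of $\psi$. Moreover,*
$$\Big|B_n-\xi^\top\!\!\int\bar rfD\Big|\le C\big(\epsilon_e\|D\|_2+\epsilon_m\|\mathcal K^*\bar r-\bar r\|_2+\epsilon_e\epsilon_m\big).\tag{A.3}$$

*Proof.* Stone's cone lemma states that, for any probability distribution on $\mathbb R^d$ and all $u$ and $y$,
$$P_0\{S\in\mathcal C(u,y)\}\le C_dy\tag{A.4}$$
(Györfi et al., 2002, Lemma 6.2). Since $\psi$ is nonincreasing, both marginal integrals of the kernel $\psi^{1/3}\{p(s,|s-u|)\}$ are at most $C\int_0^1\psi^{1/3}$. This is at most $Ct$, because $\psi(y)\le C\min\{1,(t/y)^6\}$ by (A.1). Schur's test and $\psi\le\psi^{1/3}$ give the norm bounds.

Next, $B_n=\langle r,(\mathcal K-I)m_0\rangle$ and $(\mathcal K-I)\bar m=\xi^\top D$. Therefore
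$$B_n=\langle\bar r,\xi^\top D\rangle+\langle r-\bar r,\xi^\top D\rangle+\langle\mathcal K^*\bar r-\bar r,m_0-\bar m\rangle+\langle r-\bar r,(\mathcal K-I)(m_0-\bar m)\rangle .$$
Apply Cauchy–Schwarz to the last three terms. □

**Lemma A.2** (Local linearity). *Under Assumption 2.1 and either Assumption 2.2 or 2.3, there is a function $\Lambda\ge1+|\beta|+|\nabla f|/f$ such that, for $P_0$-almost every $s$ and all $\rho\le1/\Lambda(s)$,*
$$\int_{|z|\le\rho}|f(s+z)-f(s)-z^\top\nabla f(s)|\,dz\le\{\Lambda(s)\rho\}^2f(s)\,v\rho^d .\tag{A.5}$$
*Under Assumption 2.2, $\|\Lambda\|_q\le C$. Under Assumption 2.3, one may take $\Lambda=C/\delta$.*

*Proof.* Under Assumption 2.3, apply Taylor's theorem on $B(s,\delta(s)/2)$.

Under Assumption 2.2, put
$$\mathcal M(s)=\sup_{\rho>0}\frac1{p(s,\rho)}\int_{B(s,\rho)}|\nabla^2f|,\qquad\Lambda=1+|\beta|+|\nabla f|/f+\mathcal M^{1/2}.$$
The weak derivatives of $f$ vanish almost everywhere on $\{f=0\}$. Thus $\mathcal M$ is the centered maximal function of $|\nabla^2f|/f$ for the measure $f\,ds$. For any Radon measure on $\mathbb R^d$ and any $a>1$, the centered maximal operator is bounded on $L^a$, with a constant depending only on $d$ and $a$ (Mattila, 1995, Theorem 2.19). Hence $\|\Lambda\|_q\le C$.

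For almost every $(s,z)$,
$$f(s+z)-f(s)-z^\top\nabla f(s)=\int_0^1(1-a)\,z^\top\nabla^2f(s+az)\,z\,da .\tag{A.6}$$
Let $f^*=\sup_{\rho\le1/\Lambda(s)}p(s,\rho)/(v\rho^d)$, which is finite at Lebesgue points of $f$. Integrating (A.6) bounds the left side of (A.5) by $\frac12(\Lambda\rho)^2f^*v\rho^d$. The linear term integrates to zero over a ball, so $f^*\le f(s)+f^*/2$. This gives $f^*\le2f(s)$ and proves (A.5). □

Define
$$h=\{t/(vf)\}^{1/d},\qquad\omega=\Lambda h,\qquad G_0(y)=\tfrac12\gamma_n(2/d)(vy)^{-2/d},\qquad r_*=(\mathcal K^*\bar r^2)^{1/2}.$$
Since $\mathbb EU\le t$, Jensen's inequality gives $G_0(f)\le h^2/2$.

**Lemma A.3** (Local matching discrepancy). *In the setting of Lemma A.2, $P_0$-almost everywhere,*
$$|D|\le C(h\omega+R\omega^2),\qquad|\Phi-G_0(f)|\le C(h^2\omega^2+R^2\omega^4),$$
$$|\mathcal K^*\bar r-\bar r|\le C(\bar r+r_*)\min(\omega,1)^2 .$$

*Proof.* Fix $s$. Put $\rho_y=\{y/(vf(s))\}^{1/d}$ and $\eta=\Lambda(s)\rho_y$. Call $y$ *good* if $\eta$ is at most a sufficiently small constant depending on $d$, and *bad* otherwise. By (A.1) and Markov's inequality, for every $a>0$,
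$$\mathbb P(U\text{ bad})+t^{-1}\mathbb E[V;V\text{ bad}]\le C_a\omega^a .\tag{A.7}$$
For good $y$ and $\rho\le2\rho_y$, (A.5) gives $p(s,\rho)=y(\rho/\rho_y)^d\{1+O(\eta^2)\}$. Hence
$$Q_s(y)=\rho_y\{1+O(\eta^2)\}.\tag{A.8}$$

*The bound for $\Phi$.* We have $\Phi-G_0(f)=\frac12\mathbb E[Q_s(U)^2-\rho_U^2]$. Good values contribute at most $C\Lambda^2\mathbb E\rho_U^4\le Ch^2\omega^2$. The same bound holds for $\mathbb E[\rho_U^2;U\text{ bad}]$. Finally, $\mathbb E[Q_s(U)^2;U\text{ bad}]\le CR^2\omega^4$ by Cauchy–Schwarz and (A.7).

*The bound for $D$.* Write
$$D(s)=t^{-1}\mathbb E\int_{|z|<Q_s(V)}zf(s+z)\,dz .$$
By symmetry we may subtract $f(s)$ from $f(s+z)$. For good $V$, (A.5) and (A.8) then bound the integral by $C\Lambda\rho_V^2V$, which contributes $Ch\omega$. By Cauchy–Schwarz, bad values contribute at most $(2\Phi)^{1/2}(t^{-1}\mathbb E[V;V\text{ bad}])^{1/2}\le CR\omega^2$.

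*The bound for the adjoint.* Write
$$\mathcal K^*\bar r(s)-\bar r(s)=t^{-1}\mathbb E\Big[\int_{\mathcal C(s,V)}\bar rf-V\bar r(s)\Big].\tag{A.9}$$
For a unit vector $\theta$, the balls $B(s+\rho\theta,\rho)$ increase with $\rho$. Thus $\mathcal C(s,y)$ is star-shaped about $s$. These balls lie in $B(s,2\rho)$, so for good $y$ and $\rho\le2\rho_y$, (A.5) gives
$$p(s+\rho\theta,\rho)=y(\rho/\rho_y)^d\{1+\rho\,\theta^\top\nabla f(s)/f(s)+O(\eta^2)\}.$$
The right side exceeds $y$ at $\rho=2\rho_y$. Setting it equal to $y$ shows that the radial function of $\mathcal C(s,y)$ is
$$\rho_y\Big\{1-\frac{\rho_y\,\theta^\top\nabla f(s)}{d\,f(s)}+O(\eta^2)\Big\}.$$
The first-order term is odd in $\theta$. Hence $\mathcal C(s,y)$ has volume $v\rho_y^d\{1+O(\eta^2)\}$, and its first moment about $s$ is $O(\eta\rho_y^{d+1})$.

Combine these two facts with (A.5), the identity $\bar r(s+z)=\bar r(s)e^{\beta^\top z}$, and $|\beta|\le\Lambda$. This yields
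$$\int_{\mathcal C(s,y)}\bar rf=y\,\bar r(s)\{1+O(\eta^2)\}.$$
Good values therefore contribute at most $C\bar r\omega^2$ to (A.9). By Cauchy–Schwarz and (A.4), bad values contribute at most
$$Cr_*\big(t^{-1}\mathbb E[V;V\text{ bad}]\big)^{1/2}+\bar r\,t^{-1}\mathbb E[V;V\text{ bad}]\le C(r_*+\bar r)\omega^2 .$$
When $\omega>1$, use instead $\mathcal K^*\bar r\le(\mathcal K^*1)^{1/2}r_*\le Cr_*$. □

**Lemma A.4** (Cancellation identity). *In the setting of Lemma A.2, let $G$ be bounded and continuous on $[0,\infty)$, and put $\mathcal G(y)=\int_0^yG$. Then*
$$\int\bar rfD=-A_n\beta+\int\{\Phi-G(f)\}\nabla(\bar rf),\qquad A_n=\int\bar r\,\{\mathcal G(f)-fG(f)\}.\tag{A.10}$$

*Proof.* The function $\Phi$ is the expectation of
$$s\mapsto\min_{|\mathcal J|=M}\frac1{2M}\sum_{j\in\mathcal J}|s-S_j|^2,$$
where the minimum is over sets of controls. This random function is locally Lipschitz. Its gradient is $s-M^{-1}\sum_{j\in\mathcal J(s)}S_j$ almost everywhere, and is bounded in norm by $N^{-1}\sum_j|s-S_j|$. Taking expectations gives the weak derivative $\nabla\Phi=-D$.

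Both $\bar rf$ and $|\nabla(\bar rf)|$ are integrable against $1+|s|^2$. Under Assumption 2.3, $f$ vanishes continuously on the boundary and so belongs to $W^{1,1}(\mathbb R^d)$. In view of (A.2), integration by parts gives $\int\bar rfD=\int\Phi\nabla(\bar rf)$.

Since $\nabla\bar r=\beta\bar r$, the chain rule gives
$$G(f)\nabla(\bar rf)=\nabla\{\bar r\,\mathcal G(f)\}-\beta\,\bar r\,\{\mathcal G(f)-fG(f)\}.$$
The first term on the right integrates to zero, because $\bar r\,\mathcal G(f)\in W^{1,1}(\mathbb R^d)$. □

Define
$$E_1=\|\mathcal K^*\bar r-\bar r\|_2^2,\qquad E_2=\int|\Phi-G(f)|\,|\nabla(\bar rf)|,\qquad E_3=\|D\|_2^2 .$$
Under (2.2), multiplying (A.10) by $\xi^\top$ removes the term $A_n\beta$. Thus (A.3) becomes
$$|B_n|\le C\big(\epsilon_e\epsilon_m+E_1^{1/2}\epsilon_m+E_2+E_3^{1/2}\epsilon_e\big).\tag{A.11}$$

**Lemma A.5** (Linear expansion). *Suppose Assumption 2.1 holds, $S$ has a density, and $\|S\|_{10}\le C$. If $M\to\infty$ while $\epsilon_e$, $M\epsilon_m^2$ and $E_1$ tend to zero, then*
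$$\widehat\theta_0-\theta_0-B_n=(P_{1,n}-P_1)m_0+P_{0,n}(r\varepsilon)+o_p(n^{-1/2}).$$

*Proof.* Let $K_j$ be the number of times control $j$ is used. Put $w_j=K_j/(tn_1)$ and $Z_n=P_{0,n}(w\mu)-P_{1,n}\mu$. Then
$$\widehat\theta_0-\theta_0-B_n=(P_{1,n}-P_1)\mu+(Z_n-\mathbb EZ_n)+P_{0,n}\{w(m_0-\mu)\}+P_{0,n}(w\varepsilon).\tag{A.12}$$

*Step 1: the weights.* As in Lin et al. (2023), we show that $w_j$ estimates $r(X_j)$. Given the controls, $K_j\sim\operatorname{Bin}(n_1,\Pi_j)$, where $\Pi_j=P_1\{j\in\mathcal J(S)\}$. Minkowski's inequality gives
$$\mathbb E[\Pi_j^3\mid S_j=u]^{1/3}\le\mathbb E_0\big[r(X)\psi^{1/3}\{p(S,|S-u|)\}\big].$$
By Lemma A.1, $\mathbb E\Pi_j^3\le Ct^3$. Hence $\mathbb EK_j^3\le CM^3$ and $\mathbb Ew_j^3\le C$.

Next, $\mathbb E(w_j-\Pi_j/t)^2\le1/(tn_1)\to0$, and $\mathbb E[\Pi_j/t\mid S_j]=\mathcal K^*r(S_j)$. An indicator with mean $\psi$ has mean absolute deviation $2\psi(1-\psi)$. With $V'$ an independent copy of $V$, it follows that
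$$\mathbb E|\Pi_j/t-\mathcal K^*r(S_j)|\le\frac1t\int_0^12\psi(1-\psi)=\frac{\mathbb E|V-V'|}t\le\sqrt{2/M}.$$
Also $\|\mathcal K^*r-r\|_2\le C\epsilon_e+E_1^{1/2}\to0$. Thus $w_j-r(X_j)\to0$ in $L^1$. The third-moment bounds give convergence in $L^2$. Conditioning on all covariates now shows that $P_{0,n}\{(w-r)\varepsilon\}$ has second moment $o(1/n)$.

*Step 2: the projection residual.* We have $\|m_0-\mu\|_2\le\epsilon_m$ and $\|m_0-\mu\|_8\le2\|m_0\|_8$. Hence $\|m_0-\mu\|_6\to0$. Given all scores, the weights are fixed and the control residuals $m_0(X_j)-\mu(S_j)$ are independent and centered. Therefore
$$\mathbb E\big[P_{0,n}\{w(m_0-\mu)\}\big]^2\le N^{-1}(\mathbb Ew_j^3)^{2/3}\|m_0-\mu\|_6^2=o(1/n).$$
The variance of $P_{1,n}(m_0-\mu)$ is at most $n_1^{-1}\|r\|_3\|m_0-\mu\|_3^2=o(1/n)$.

*Step 3: the variance of $Z_n$.* Let $S$ be a treated score and $S_{(l)}$ its $l$th nearest control score. We first show that
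$$\zeta_n:=\max_{l\le M+1}\mathbb E|\mu(S_{(l)})-\mu(S)|^4\to0 .$$

Covering $B(0,L)$ by balls of radius $\rho/2$ gives
$$P_0\{|S|\le L,\ p(S,\rho)\le\sqrt t\}\le C(1+L/\rho)^d\sqrt t .$$
If $p(s,\rho)>\sqrt t$, Markov's inequality for uniform order statistics shows that the $(M+1)$th neighbor of $s$ is farther than $\rho$ with probability at most $2\sqrt t$. Tightness and $P_1(\cdot)\le\|r\|_2P_0(\cdot)^{1/2}$ then give $|S_{(M+1)}-S|\to_p0$.

Since $\|\mu-\bar m\|_2\le\epsilon_m$, Cauchy–Schwarz and Lemma A.1 with $M+1$ matches give
$$\mathbb E|(\mu-\bar m)(S_{(l)})|+\mathbb E|(\mu-\bar m)(S)|\le C\sqrt M\,\epsilon_m\to0 .$$
The function $\bar m$ is Lipschitz in $s$. Hence $\mu(S_{(l)})-\mu(S)\to_p0$, uniformly in $l\le M+1$. The fifth moments of these differences are bounded, because $\mu$ grows at most linearly, $\mathbb E_1|S|^5\le\|r\|_2\|S\|_{10}^5$, and
$$|S_{(M+1)}-S|^5\le\frac2N\sum_{j:T_j=0}|S_j-S|^5 .$$
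This proves $\zeta_n\to0$.

The Efron–Stein inequality bounds $\operatorname{Var}Z_n$ by $\sum_k\mathbb E(Z_n-Z_n^{[k]})^2$, for any variables $Z_n^{[k]}$ not depending on unit $k$. Here
$$Z_n=\frac1{n_1M}\sum_{i:T_i=1}\sum_{j\in\mathcal J(S_i)}\{\mu(S_j)-\mu(S_i)\}.$$
For a treated unit, omit its summand. These terms contribute at most $\zeta_n^{1/2}/n_1$ in total.

For a control $j$, delete it and rematch. Each treated unit $i$ that used $j$ now uses its $(M+1)$th neighbor $i^+$. Thus
$$(Z_n-Z_n^{[j]})^2\le\frac{K_j}{(n_1M)^2}\sum_{i:\,j\in\mathcal J(S_i)}\{\mu(S_j)-\mu(S_{i^+})\}^2 .$$
Sum over $j$ and apply Cauchy–Schwarz over the matched pairs. The expected total is at most
$$C(n_1M)^{-2}(NM^3)^{1/2}(n_1M\zeta_n)^{1/2}=o(1/n).$$
Substituting the three steps into (A.12) completes the proof. □

**Proof of Theorem 3.1(a).** Take $G=\min(G_0,1)$. Put $W_0=\Lambda+|s|+\bar r$ and $W=W_0+r_*$. By Lemmas A.1 and A.2, $\|W\|_q\le C$.

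Use Lemma A.3 where $h\le1$. Where $h>1$, use (A.2) and the last bound of Lemma A.3. With $\bar h=\min(h,1)$, we obtain
$$|D|+|\mathcal K^*\bar r-\bar r|\le CW^3\bar h^2,\qquad|\Phi-G(f)|\le CW_0^6\bar h^4,\qquad|\nabla(\bar rf)|\le W_0^2f .\tag{A.13}$$
Since $2\alpha d\le4$, we have $\bar h^4\le h^{2\alpha d}=\{t/(vf)\}^{2\alpha}$. Since $W\ge1+|s|$, Hölder's inequality gives
$$\mathbb E_0[W^8f^{-2\alpha}]\le\Big\{\int(1+|s|)^{-d-1}ds\Big\}^{2\alpha}(\mathbb E_0W^q)^{1-2\alpha}\le C .\tag{A.14}$$
Therefore
$$E_1+E_2+E_3\le Ct^{2\alpha},\tag{A.15}$$
and (A.11) gives (3.1). □

**Proof of Theorem 3.1(b) and Corollary 3.2.** Since $t^\alpha\ge t^{1/2}$, the rate condition implies $\sqrt M(\epsilon_e+\epsilon_m)\to_p0$. By (A.15) and $q>10$, Lemma A.5 applies. Also $B_n=o_p(n^{-1/2})$. In each fold, then,
$$P_{1,n}Y-\widehat\theta_0-\tau=P_{1,n}(\varepsilon-\tau)-P_{0,n}(r\varepsilon)+o_p(n^{-1/2}).$$
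Both averages are centered, so their denominators may be replaced by $n\pi_1/2$ and $n\pi_0/2$. Averaging over the folds gives (3.2). For the corollary, $M=o(n^{1/8})$ implies $t^{2/7}=o_p(n^{-1/4})$. □

### A.2 Proofs of Theorem 3.3 and Proposition 3.4

**Proof of Theorem 3.3.** For an exact library, $B_n=\xi^\top\int rfD$. We apply (A.10) with $G=\min(G_0,1)$.

(a) Let $y_n\asymp t$ solve $G_0(y_n)=1$. Direct integration gives
$$\mathcal G(y)-yG(y)=\frac2{d-2}\{yG_0(y)-y_n\}_+ .$$
By (A.14), $\bar rf^{1-2/d}$ is integrable. Since $y_n=o(t^{2/d})$, dominated convergence yields
$$A_n=\frac{\gamma_n(2/d)}{d-2}\Big\{\int\bar rf\,(vf)^{-2/d}+o(1)\Big\}.\tag{A.16}$$
The other term in (A.10) is $O(t^{2\alpha})=o(t^{2/d})$ by (A.15). This proves the expansion.

If $d\ge4$ and $\beta^\top\xi\ne0$, then $\sqrt n|B_n|\ge C^{-1}\sqrt M$, with the same sign in both folds. Lemma A.5 shows that the remaining error is $O_p(n^{-1/2})$. This proves divergence.

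(b) At almost every Lebesgue point of $\nabla^2f$, (A.6) gives
$$p(s,\rho)=v\rho^d\Big\{f(s)+\frac{\rho^2\Delta f(s)}{2(d+2)}+o(\rho^2)\Big\}.$$
Where $f(s)>0$, inversion gives
$$Q_s(y)^2=\rho_y^2-\frac{\rho_y^4\,\Delta f(s)}{d(d+2)f(s)}+o(y^{4/d}).$$
Now average over $y=U$. By (A.1), (A.2) and Cauchy–Schwarz, values of $U$ above any fixed level contribute less than every power of $t$. Hence, $P_0$-almost everywhere,
$$\frac{\Phi-G(f)}{\gamma_n(4/d)}\to-\frac{(vf)^{-4/d}}{2d(d+2)}\frac{\Delta f}f .\tag{A.17}$$
When $\beta^\top\xi=0$, (A.10) reads $B_n=\int\{\Phi-G(f)\}\,r\,\xi^\top\nabla f$. By (A.13), the integrand divided by $\gamma_n(4/d)$ is bounded by $CW_0^8f^{1-4/d}$. This function does not depend on $n$, and it is integrable by (A.14). Dominated convergence finishes the proof. □

**Proof of Proposition 3.4.** (a) Put $L=\Omega s$. Then $\nabla f/f=-L$ and $\Delta f/f=|L|^2-\operatorname{tr}\Omega$. Let $k=1-4/d$. Under the probability density proportional to $\bar rf^k$, the vector $L$ has law $N(\beta/k,\Omega/k)$. Its second coordinate is centered, so
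$$\mathbb E\big[L_2(|L|^2-\operatorname{tr}\Omega)\big]=2\sum_j\operatorname{Cov}(L_2,L_j)\,\mathbb EL_j=2b\,\Omega_{12}/k^2 .$$
Substitute this into Theorem 3.3(b). For $d\ge8$ we have $\sqrt n\,t^{4/d}\ge\sqrt M$, and Lemma A.5 gives divergence as before.

(b) Put $\beta_n=(b,a_n,0,\dots,0)^\top$ and $\xi_n=(a_n',c,0,\dots,0)^\top$. The treated score density is $r_nf$, where $r_n(s)=\exp(\beta_n^\top s-\beta_n^\top\Sigma\beta_n/2)$. The variable $Z$ has mean $a_n$ among treated units and mean zero among matched controls. Applying Lemma A.4 with $r_n$ in place of $\bar r$ gives
$$B_n=-a_na_n'-A_n(ba_n'+ca_n)+\int\{\Phi-G(f)\}\,\xi_n^\top\nabla(r_nf).$$
We have $r_n\to\bar r$ pointwise and $r_nf+|\nabla(r_nf)|\le Ce^{C|s|}f$. The dominated convergence arguments for (A.16) and (A.17) therefore still apply. They show that $A_n\asymp t^{2/d}$ and that the last integral has the leading term in part (a). When $\Omega_{12}<0$, all terms are nonpositive for large $n$, so
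$$|B_n|\asymp a_na_n'+(a_n+a_n')t^{2/d}+t^{4/d}.$$
Finally, $\epsilon_m=a_n'\|S_1+Z\|_2$. Differentiating $r$ with respect to $a_n$ at zero shows that $\epsilon_e\asymp a_n$. □

### A.3 Proof of Theorem 3.5

The function $\delta$ is concave on $\mathcal S$. Given $s\in\mathcal S$ and $\rho\le2C_0$, move $s$ a fraction $\rho/(8C_0)$ of the way toward the center of the inscribed ball. Around the resulting point there is a ball of radius $\rho/C$, contained in $B(s,\rho)$, on which $\delta\ge\{\delta(s)+\rho\}/C$. Thus $p(s,\rho)\ge\rho^d\{\delta(s)+\rho\}^\kappa/C$, and
$$Q_s(y)\le C\min\{\rho_y,\ y^{1/(d+\kappa)}\},\qquad0<y<1 .\tag{A.18}$$
This also holds in the setting of part (b) with $\kappa=0$.

**Proof of part (a).** Put $\ell=t^{1/(d+\kappa)}$. Then
$$R\le C\min(h,\ell),\qquad h\asymp\ell(\ell/\delta)^{\kappa/d},\qquad\omega\asymp(\ell/\delta)^{1+\kappa/d}.$$
Also $\bar r+r_*\le C$ and $|\nabla(\bar rf)|\le C\delta^{\kappa-1}$. Take $G=\min(G_0,C_1\ell^2)$, with $C_1$ so large that $G(f)=G_0(f)$ on $\{\delta>\ell\}$.

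Consider the three functions $|\mathcal K^*\bar r-\bar r|$, $|\Phi-G(f)|$ and $|D|$. On $\{\delta\le\ell\}$ they are bounded by constant multiples of $1$, $\ell^2$ and $\ell$. On $\{\delta>\ell\}$, Lemma A.3 bounds them by constant multiples of $\omega^2$, $h^2\omega^2$ and $h\omega$. The level sets of $\delta$ bound convex subsets of $B(0,C_0)$, so their surface areas are bounded. The coarea formula gives, for $j=1,2,3$,
$$E_j\le C\Big(\ell^{\kappa+j}+t^{4/d}\int_\ell^{C_0}x^{\kappa+j-5-4\kappa/d}\,dx\Big)\le Ct^{2\alpha_j}.$$
A logarithm arises only when $(\kappa+j)/(\kappa+d)=4/d$, and the strict condition on $\alpha_j$ absorbs it. Now (A.11) gives the bias bound.

Since $\alpha_1,\alpha_3<1/2$, efficiency follows as in Theorem 3.1(b). If $d<\min(4+\kappa,8)$, we can choose $\alpha_2>1/4$, which gives the last assertion. □

**Proof of part (b) for $\kappa=0$.** Since $D=-\nabla\Phi$ and $\xi^\top\nabla r=0$, the divergence theorem gives
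$$B_n=\int_{\mathcal S}\Phi\,r\,\xi^\top\nabla f-\int_{\partial\mathcal S}\Phi\,rf\,\xi^\top\nu\,d\sigma .$$
As $\rho\to0$, the ratio $p(s,\rho)/\{f(s)v\rho^d\}$ tends to $1$ in the interior and to $1/2$ on the boundary. Hence $\Phi/G_0(f)$ tends to $1$ and to $2^{2/d}$, respectively. It is bounded by (A.18). A second use of the divergence theorem gives
$$\int_{\mathcal S}G_0(f)\,r\,\xi^\top\nabla f=\frac d{d-2}\int_{\partial\mathcal S}G_0(f)\,rf\,\xi^\top\nu\,d\sigma .$$
The expansion follows, with
$$c_{d,0}=\tfrac12v^{-2/d}\Big(\frac d{d-2}-2^{2/d}\Big).$$
This is positive because $(1-x)^{-1}>e^x>2^x$ for $0<x<1$. □

**Proof of part (b) for $\kappa>0$.** The function $G_0(f)|\nabla f|$ is integrable because $d>2$. Apply Lemma A.4 with truncations of $G_0$, and let the truncation level tend to infinity. This gives $B_n=\mathbb E\,\Psi(U)$, where
$$\Psi(y)=\tfrac12\int_{\mathcal S}\{Q_s(y)^2-\rho_y^2\}\,r\,\xi^\top\nabla f\,ds .$$
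By (A.8) and (A.18),
$$|Q_s(y)^2-\rho_y^2|\le C\rho_y^2\min(1,\rho_y^2/\delta^2).\tag{A.19}$$
Points outside a fixed neighborhood of the boundary thus contribute $O(y^{4/d})=o(y^\lambda)$.

Near the boundary, write $s=u-\ell x\nu(u)$, where $u\in\partial\mathcal S$, $x>0$, and now $\ell=y^{1/(d+\kappa)}$. The volume element is $\ell\{1+O(\ell x)\}\,dx\,d\sigma$. Let $\zeta$ be the first coordinate of a uniform point in the unit ball, and put $F(z)=\mathbb E(z+\zeta)_+^\kappa$. As $y\to0$,
$$p(s,\ell\rho)/y\to\chi(u)v\rho^{d+\kappa}F(x/\rho).$$
The limit is continuous and strictly increasing in $\rho$. Hence $Q_s(y)/\ell$ and $\rho_y/\ell$ converge to the roots $\varrho_1(x)$ and $\varrho_0(x)$ of
$$\chi v\rho^{d+\kappa}F(x/\rho)=1\qquad\text{and}\qquad\chi v\rho^dx^\kappa=1 .$$
Also $\ell^{1-\kappa}\nabla f(s)\to-\kappa\chi x^{\kappa-1}\nu$.

By (A.19), the integrand of $\Psi(y)/y^\lambda$ in these coordinates is dominated by
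$$Cx^{\kappa-1-2\kappa/d}\min(1,x^{-2-2\kappa/d}).$$
This is integrable on $(0,\infty)$ because $d>2$ and $\lambda<4/d$. It follows that $\Psi(y)/y^\lambda$ is bounded on $(0,1)$ and
$$\frac{\Psi(y)}{y^\lambda}\to-\int_{\partial\mathcal S}r\chi\,\xi^\top\nu\ \Big\{\frac12\int_0^\infty(\varrho_1^2-\varrho_0^2)\,d(x^\kappa)\Big\}d\sigma .$$
Write $\frac12(\varrho_1^2-\varrho_0^2)=\int_0^\infty(\mathbf 1\{\rho<\varrho_1\}-\mathbf 1\{\rho<\varrho_0\})\rho\,d\rho$ and substitute $x=\rho z$. The expression in braces becomes $(\chi v)^{-\lambda}I/(\kappa+2)$, where
$$I=\int_0^\infty\{F(z)^{-\lambda}-z^{-\kappa\lambda}\}\,d(z^\kappa).$$
Averaging over $U$ and using (A.1) proves the expansion, with $c_{d,\kappa}=-v^{-\lambda}I/(\kappa+2)$.

It remains to show that $I<0$. For $\kappa\ge1$, Jensen's inequality gives $F(z)\ge z^\kappa$, strictly near zero, and the claim follows.

For $0<\kappa<1$, let $I_1$ be the same integral with $F$ replaced by
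$$F_1(z)=\tfrac12\{(z+1)^\kappa+(z-1)_+^\kappa\}.$$
Conditioning on $|\zeta|$, using the convexity of $x^{-\lambda}$, and rescaling gives $I\le I_1\,\mathbb E|\zeta|^{\kappa(1-\lambda)}$. Put $g(z)=z^\kappa-F_1(z)$. Writing $d(z^\kappa)=dF_1+dg$ and integrating by parts yields
$$I_1=\lambda\Big\{\int_0^\infty gF_1^{-\lambda}\,d\log F_1-\frac{F_1(0)^{1-\lambda}}{1-\lambda}\Big\}.$$
Since $F_1\ge F_1(0)=1/2$ and $0<\lambda<1$, it suffices to show that $\int g_+\,d\log F_1\le1/2$.

On $[0,1]$, the function $g$ increases to $g(1)=1-2^{\kappa-1}\le(1-\kappa)\log2$, and $\log F_1$ increases by $\kappa\log2$. For $z\ge1$, the binomial series gives $0\le g(z)\le g(1)z^{\kappa-2}$. In particular $F_1(z)\le z^\kappa$ there, so
$$\int_1^\infty z^{\kappa-2}\,d\log F_1=(2-\kappa)\int_1^\infty z^{\kappa-3}\log\frac{F_1(z)}{F_1(1)}\,dz\le(1-\kappa)\log2+\frac\kappa{2-\kappa}.$$
Combining the two ranges,
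$$\int_0^\infty g_+\,d\log F_1\le(1-\kappa)(\log2)\Big(\log2+\frac\kappa{2-\kappa}\Big)\le(\log2)\Big\{(1-\kappa)\log2+\frac\kappa2\Big\}\le(\log2)^2<\frac12 .$$
Thus $I<0$ and $c_{d,\kappa}>0$. □

### A.4 Sufficient Conditions for Nonlinear Score Maps

**Lemma A.6.** *Suppose the control covariates have a density $g\in C^2(\mathbb R^{d_X})$. Suppose $\widehat s$ is $C^3$ and its Jacobian $J$ has rank $d$ everywhere. Assume that the following have $P_0$-moments of every order, bounded uniformly in $n$: $|\nabla g|/g$, $|\nabla^2g|/g$, $|(JJ^\top)^{-1}|$, $\bar r$, and the derivatives of $\widehat s$ of orders zero to three. Then Assumption 2.2 holds for every admissible $\alpha$.*

*Proof.* This is the standard integration by parts of Malliavin calculus. The rank condition ensures that $S$ has a density. Let $a_i$ be the $i$th column of $J^\top(JJ^\top)^{-1}$. For a test function $\varphi$, we have $(\partial_i\varphi)\circ\widehat s=a_i^\top\nabla(\varphi\circ\widehat s)$. Integrating by parts once and then twice in the covariate space identifies the weak derivatives of $f$:
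$$\partial_if(s)=f(s)\,\mathbb E_0\Big[\frac{\operatorname{div}(ga_i)}g\,\Big|\,S=s\Big],\qquad\partial_i\partial_jf(s)=f(s)\,\mathbb E_0\Big[\frac{\operatorname{div}\{a_j\operatorname{div}(ga_i)\}}g\,\Big|\,S=s\Big].$$
There are no terms at infinity, because the vector fields involved and their divergences are integrable. The set $\{g=0\}$ contributes nothing, because the derivatives of $g$ vanish almost everywhere on it. The variables inside the conditional expectations have bounded moments of every order, and Jensen's inequality completes the proof. □
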